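\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\def\bbH{\mathbb{H}}
\def\bbR{\mathbb{R}}
\def\calP{\mathcal{P}}
\def\calA{\mathcal{A}}
\def\calR{\mathcal{R}}
\def\calF{\mathcal{F}}
\def\Vor{\mathrm{Vor}}
\def\Del{\mathrm{Del}}
\def\conv{\mathrm{conv}}
\def\eps{\varepsilon}

\title{On the realization of hyperbolic Delaunay complexes:\\ A Steinitz theorem for Cauchy Voronoi diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all the Voronoi diagrams of finitely many points of the hyperbolic plane, or equivalently of finitely many univariate Cauchy distributions under the Fisher-Rao distance.
For each combinatorial type, the angles under which the sites see their Voronoi edges and their ideal boundary arcs map the space of realizations, modulo orientation-preserving isometries, homeomorphically onto a convex set given by explicit linear constraints.
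We deduce that the hyperbolic Delaunay complexes are, combinatorially, exactly the contractible subcomplexes of planar Euclidean Delaunay complexes, and that they can be recognized in polynomial time.
They include all connected outerplane graphs and all contractible planar flag complexes.
The characterization by subcomplexes fails in dimension three.
The angles also have a statistical meaning. They give the exact error probabilities of maximum likelihood classification from one Cauchy observation, and we find the set of attainable error vectors up to its boundary. For a fixed complex, they are Legendre dual to the logarithms of the chi square divergences along the edges.
\end{abstract}

\section{Introduction}

Consider $n\geq 2$ distinct points $\calP=(\lambda_1,\ldots,\lambda_n)$, called {\em sites}, in the Euclidean or the hyperbolic plane.
Write $N(z)$ for the set of sites nearest to a point $z$.
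The {\em Voronoi cells} and the {\em Delaunay complex} of $\calP$ are
\begin{equation}
\Vor(\lambda_i):=\{z \ :\ \lambda_i\in N(z)\},\qquad \Del(\calP):=\{\conv\, N(z)\ :\ z \mbox{ in the plane}\}.
\end{equation}
We do not assume general position, so a Delaunay cell is a site, a geodesic segment, or a convex polygon inscribed in an empty circle.
The Euclidean Delaunay complex covers the convex hull of the sites.
In the hyperbolic plane, three points need not lie on a circle even when they are not collinear, and the Delaunay complex may have bridges and cut vertices~\cite{BDT,DeBlois}.

Hyperbolic Delaunay complexes arise in information geometry.
Nielsen~\cite{Nielsen} showed that the Fisher-Rao distance, the Kullback-Leibler divergence and the chi square divergence between Cauchy distributions all induce the hyperbolic Voronoi diagram of the location-scale parameters.
He also exhibited a Bregman divergence on this family whose primal Voronoi diagram is hyperbolic and whose dual Voronoi diagram is Euclidean, and he noted that the hyperbolic complexes range from triangulations to trees.
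This leads to two questions. {\em Which complexes occur? And which sets of sites produce a given complex?}

In the Euclidean plane, the first question is a form of Steinitz's problem on polyhedra inscribed in a sphere.
Rivin solved it by showing that the intersection angles of the empty circles are subject only to linear constraints~\cite{Rivin94,Rivin96}, which gives polynomial-time recognition~\cite{HRS}.
Theorems of the same kind are known for closed hyperbolic surfaces (Leibon~\cite{Leibon}), for circle patterns on compact surfaces with prescribed cone and boundary angles (Bobenko and Springborn~\cite{BS}), for hyperideal polyhedra~\cite{BaoBonahon}, and for infinite circle patterns~\cite{GJYZ}.
For finite sets in the hyperbolic plane, we know of only partial answers.
Sarkar~\cite{Sarkar} proved that every tree occurs.
Bogdanov, Devillers and Teillaud~\cite{BDT} showed that in a conformal model the hyperbolic complex is a subcomplex of the Euclidean one.

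In this paper we answer both questions completely.
The analytic step, which finds the radii of the empty circles, follows the theory of circle patterns~\cite{Thurston,BeardonStephenson,BS}.
What we add concerns the unbounded cells.
We use their ideal boundary arcs as further coordinates.
This lets us assemble a complete hyperbolic plane from local data, whatever the bridges and cut vertices, and it leads to constraints that are inherited by subcomplexes.

The contributions and the plan of the paper are the following.

Section~\ref{sec:angles} attaches angles to a Delaunay complex and derives linear constraints on them.
Section~\ref{sec:steinitz} proves that every solution of these constraints comes from exactly one set of sites up to orientation-preserving isometry (Theorem~\ref{thm:main}).
Section~\ref{sec:real} shows that the realizable complexes are exactly the contractible subcomplexes of Euclidean Delaunay complexes, and that a linear program of size $O(n)$ recognizes them (Theorem~\ref{thm:char}).
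The realizability of trees then extends to connected outerplane graphs and to contractible planar flag complexes (Corollary~\ref{cor:flag}).
Section~\ref{sec:stat} returns to Cauchy distributions.
We express the errors of maximum likelihood classification from one observation by the angles, describe the attainable error vectors (Theorem~\ref{thm:error}), and identify the Legendre dual coordinates (Theorem~\ref{thm:flat}).
We conclude in \S\ref{sec:concl}.
Appendix~\ref{sec:3d} shows that the characterization by subcomplexes is false in hyperbolic $3$-space.

\section{Cauchy Delaunay complexes and their visual angles}\label{sec:angles}

We first recall the geometry of the Cauchy family (\S\ref{sec:cauchy}), then fix the combinatorial notions (\S\ref{sec:complex}), and finally introduce the angles (\S\ref{sec:visual}).

\subsection{The two Voronoi geometries of the Cauchy manifold}\label{sec:cauchy}

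A point $\lambda=(l,s)$ of the upper plane $\bbH:=\bbR\times(0,\infty)$ indexes the Cauchy density
\begin{equation}
p_\lambda(t):=\frac{s}{\pi\left(s^2+(t-l)^2\right)}.
\end{equation}
Let $\rho$ be the hyperbolic distance of curvature $-1$ on $\bbH$.
The chi square divergence is~\cite{Nielsen}
\begin{equation}\label{eq:delta}
D_{\chi^2}[p_\lambda:p_{\lambda'}]=\delta(\lambda,\lambda'):=\frac{\|\lambda-\lambda'\|^2}{2ss'}=\cosh\rho(\lambda,\lambda')-1.
\end{equation}
The Fisher-Rao distance is $\rho/\sqrt2$ and the Kullback-Leibler divergence is $\log(1+\delta/2)$; see~\cite{NO} for general $f$-divergences.
From now on, $\Vor$ and $\Del$ refer to $\rho$, and $\Del_E$ denotes the Euclidean Delaunay complex.
The two kinds of Voronoi diagram are the primal and the dual diagrams of the flat divergence $\frac{\pi}{s}\|\lambda-\lambda'\|^2$ of~\cite{Nielsen}.

\subsection{Planar complexes}\label{sec:complex}

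A {\em planar complex} $K$ is a connected simple graph on the vertices $1,\ldots,n$, with $n\geq2$, drawn in the oriented plane so that every bounded face is bounded by a simple cycle.
All bounded faces are cells of $K$, so a planar complex is always contractible.
We write $E$ for the edges and $F$ for the bounded faces.
Two planar complexes are identified when they have the same edges, the same counterclockwise order of edges at each vertex, and the same bounded faces.

A {\em corner} is the sector between two consecutive edges at a vertex; a leaf has one corner.
Let $C$ be the set of {\em outer corners}, those lying in the unbounded face.
A vertex is {\em interior} if it has no outer corner.
For a set $S$ of vertices, $E[S]$ is the set of edges with both ends in $S$.
For a set $F'$ of bounded faces, $E(F')$ is the set of edges of these faces.
For a vector $x\in\bbR^E$ and $E'\subseteq E$, we put $x(E'):=\sum_{e\in E'}x_e$.

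The following fact is known~\cite{BDT,DeBlois}. We recall the reason.

\begin{Lemma}
$\Del(\calP)$ is a planar complex.
\end{Lemma}

\begin{proof}
In the hyperboloid model, $\cosh\rho(z,\cdot)$ is a linear form.
Rescale it to a form $\ell_z$ which equals $1$ on $N(z)$ and exceeds $1$ at the other sites.
Then $\ell_z-\ell_{z'}$ is nonpositive on $\conv\,N(z)$ and nonnegative on $\conv\,N(z')$, and on each of them it vanishes exactly on $\conv(N(z)\cap N(z'))$.
So Delaunay cells meet in common faces.
The sides of a Delaunay polygon are dual to the Voronoi edges leaving its center.
The graph is connected because $\bbH$ is.

The open Voronoi cells, the open Voronoi edges and the Voronoi vertices partition $\bbH$.
Additivity of the compactly supported Euler characteristic shows that there are $|E|-n+1$ Voronoi vertices.
This is also the number of bounded faces of the graph, so each bounded face is a Delaunay polygon.
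\end{proof}

We call $\calP$ a {\em realization} of $K$ if $\Del(\calP)=K$.
The {\em realization space} $\calR(K)$ is the set of realizations modulo orientation-preserving isometries of $\bbH$, with the quotient topology.

\subsection{Visual angles and their linear constraints}\label{sec:visual}

Let $\calP$ realize $K$.
An edge $e=ij$ is dual to a Voronoi edge $e^*$, which is a segment, a ray or a line.
Let $\theta_e\in(0,\pi)$ be the angle under which $e^*$ is seen from $\lambda_i$.
Reflection in the bisector shows that it is seen under the same angle from $\lambda_j$.

In the Klein model centered at $\lambda_i$, the cell $\Vor(\lambda_i)$ is the intersection of a disk with half-planes, and $e$ points along the outward normal of $e^*$.
Hence the Voronoi edges of the cell and the Delaunay edges at $i$ have the same cyclic order.
At a corner of a bounded face $f$, the two consecutive Voronoi edges meet at the circumcenter $z_f$ of $f$.
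At an outer corner $c$, they both run to the ideal boundary.
Between them lies a closed sector of rays from $\lambda_i$ which never leave the cell, and we denote its angle by $\varphi_c\geq0$.
The {\em visual coordinates} of $\calP$ are
\begin{equation}
x_e:=\frac{\theta_e}{\pi}\quad(e\in E),\qquad y_c:=\frac{\varphi_c}{\pi}\quad(c\in C).
\end{equation}
The angles around each site sum to $2\pi$, so
\begin{equation}\label{eq:vertex}
x_e>0,\qquad y_c\geq0,\qquad \sum_{e\ni i}x_e+\sum_{c\ \mathrm{at}\ i}y_c=2\quad\mbox{for every vertex } i.
\end{equation}

Let $T_e$ be the triangle with apex $\lambda_i$ and base $e^*$.
Its angle at an ideal end of $e^*$ is zero. Call $\alpha_{e,f}$ its angle at a finite end $z_f$.
These triangles and their mirror images in their bases fill a neighborhood of $z_f$, so
\begin{equation}\label{eq:center}
\sum_{e\in E(f)}\alpha_{e,f}=\pi\qquad(f\in F).
\end{equation}
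The angle sum of $T_e$ is less than $\pi$. Summing over the edges of a set of faces gives
\begin{equation}\label{eq:face}
x_e<1\quad(e\in E),\qquad \sum_{e\in E(F')}(1-x_e)>|F'|\quad(\emptyset\neq F'\subseteq F).
\end{equation}

These inequalities have an equivalent form which does not mention faces.

\begin{Lemma}\label{lem:forest}
Assume Eq.~\ref{eq:vertex}. Then Eq.~\ref{eq:face} is equivalent to
\begin{equation}\label{eq:forest}
x(E[S])<|S|-1\qquad\mbox{for every set $S$ of at least two vertices.}
\end{equation}
\end{Lemma}

\begin{proof}
Assume Eq.~\ref{eq:forest}. Taking $S=e$ gives $x_e<1$.
The face inequalities add over connected components, so suppose that $E(F')$ forms a connected graph, with vertex set $S$.
This graph has $|E(F')|-|S|+1$ bounded faces, which include those of $F'$.
Thus $x(E(F'))<|S|-1\leq |E(F')|-|F'|$, as required.

Conversely, assume Eq.~\ref{eq:face} and put
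\begin{equation}
\sigma(S):=|S|-x(E[S]).
\end{equation}
We must show $\sigma(S)>1$ for $|S|\geq2$.
Since $\sigma$ adds over the components of the induced graph and equals $1$ on singletons, we may suppose that $S$ induces a connected graph.
Let $H$ be the set of vertices lying inside the bounded faces of this graph, and let $\bar S:=S\cup H$.
The vertices of $H$ are interior, and all their neighbors lie in $\bar S$.
By Eq.~\ref{eq:vertex}, the edges meeting $H$ have total weight $2|H|-x(E[H])\geq|H|$.
Therefore $\sigma(S)\geq\sigma(\bar S)$.

The graph induced by $\bar S$ is connected, and its bounded faces form a set $F'$ of faces of $K$.
Euler's formula gives
\[
\sigma(\bar S)-1=\sum_{e\in E[\bar S]}(1-x_e)-|F'|.
\]
This is positive by Eq.~\ref{eq:face}, whether or not $F'$ is empty.
\end{proof}

We define the convex set
\begin{equation}
\calA(K):=\left\{(x,y)\in\bbR^E\times\bbR^C\ :\ \mbox{Eq.~\ref{eq:vertex} and Eq.~\ref{eq:forest} hold}\right\}.
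\end{equation}
We have shown that it contains the visual coordinates of every realization of $K$.

\section{A Steinitz theorem for hyperbolic Voronoi diagrams}\label{sec:steinitz}

Our main result says that there are no other constraints, and that the angles determine the sites.

\begin{Theorem}\label{thm:main}
For every planar complex $K$, the visual coordinates define a homeomorphism from $\calR(K)$ onto $\calA(K)$.
In particular, $K$ is a hyperbolic Delaunay complex if and only if $\calA(K)\neq\emptyset$, and its realization space is then contractible.
\end{Theorem}

We recover first the radii of the empty circles (\S\ref{sec:radii}), and then the sites (\S\ref{sec:glue}).

\subsection{From angles to radii}\label{sec:radii}

Consider a hyperbolic triangle in which sides of lengths $r\in(0,\infty)$ and $r'\in(0,\infty]$ enclose an angle $\theta\in(0,\pi)$.
The angle $\alpha=\alpha(\theta;r,r')$ at the other end of the first side is given by the four-parts formula
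\begin{equation}\label{eq:four}
\cot\alpha=\frac{\sinh r\,\coth r'-\cosh r\,\cos\theta}{\sin\theta}.
\end{equation}
We use four properties. The limits are locally uniform in $\theta$.
\begin{enumerate}
\item[(a)] $\alpha$ is strictly decreasing in $r$ and increasing in $r'$.
\item[(b)] $\alpha\to0$ as $r\to\infty$, uniformly in $r'$.
\item[(c)] $\alpha\to\pi-\theta$ as $r\to0$ with $r'$ bounded away from $0$.
\item[(d)] For finite $r'$, the sum $\alpha(\theta;r,r')+\alpha(\theta;r',r)$ is strictly decreasing in $r$ and in $r'$, and it tends to $\pi-\theta$ as $r,r'\to0$.
\end{enumerate}
The first three are read from Eq.~\ref{eq:four}.
The last one holds because the sum equals $\pi-\theta$ minus the area of the triangle.

Give the unbounded face the radius $\infty$.
For $r\in(0,\infty)^F$ and $f\in F$, put
\begin{equation}
A_f(x,r):=\sum_{e\in E(f)}\alpha(\pi x_e;r_f,r_{g(e,f)}),
\end{equation}
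where $g(e,f)\neq f$ is the face on the other side of $e$.
By Eq.~\ref{eq:center}, the circumradii of a realization satisfy $A_f=\pi$ for all $f$.

The next lemma is an existence theorem for circle patterns of the type proved in~\cite{BS}, with horocycles along the boundary.
We prove it by Thurston's monotonicity argument~\cite{Thurston} and the Perron method of~\cite{BeardonStephenson}.

\begin{Lemma}\label{lem:radii}
Let $x$ be a positive vector satisfying Eq.~\ref{eq:face}.
Then exactly one $r\in(0,\infty)^F$ satisfies $A_f(x,r)=\pi$ for all $f\in F$, and it depends continuously on $x$.
\end{Lemma}

\begin{proof}
We may suppose $F\neq\emptyset$.

{\em A lower bound.}
Suppose that $x^k\to x$ and that $A_f(x^k,r^k)\leq\pi$ for all $f$ and $k$.
We claim that the radii $r^k_f$ are bounded away from $0$.
Otherwise, along a subsequence, they tend to $0$ on a nonempty set $F'$ and stay bounded away from $0$ elsewhere.
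Apply (d) to the edges with both sides in $F'$ and (c) to the edges with one side in $F'$. We get
\[
\pi|F'|\ \geq\ \sum_{f\in F'}A_f(x^k,r^k)\ \longrightarrow\ \pi\sum_{e\in E(F')}(1-x_e),
\]
which contradicts Eq.~\ref{eq:face}.

{\em Existence.}
The set of $r$ with $A_f(x,r)\leq\pi$ for all $f$ is nonempty by (b).
By the lower bound it is closed in $\bbR^F$, so $\sum_f r_f$ attains a minimum on it.
If $A_f<\pi$ at the minimizer, we could decrease $r_f$ slightly, and by (a) no other $A_g$ would increase.
Hence $A_f=\pi$ for all $f$.

{\em Uniqueness.}
Let $r$ and $\tilde r$ be solutions, and suppose that $F':=\{f: r_f>\tilde r_f\}$ is nonempty.
Each edge of $E(F')$ contributes strictly less to $\sum_{f\in F'}A_f$ at $r$ than at $\tilde r$.
This follows from (d) if both its sides are in $F'$, and from (a) otherwise.
But both sums equal $\pi|F'|$. So $r\leq\tilde r$, and by symmetry $r=\tilde r$.

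{\em Continuity.}
If $x^k\to x$, the solutions $r^k$ are bounded above by (b) and bounded away from $0$ by the first step.
Every limit point solves the system for $x$, so uniqueness gives convergence.
\end{proof}

\subsection{From radii to sites}\label{sec:glue}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x,y)\in\calA(K)$. Lemmas~\ref{lem:forest} and~\ref{lem:radii} provide the radii $r$.
For each edge $e$, let $T_e$ be the triangle with apex angle $\pi x_e$ whose two sides at the apex have the radii of the faces to the left and to the right of $e$ as their lengths.

{\em Step 1: the cells.}
For each vertex $i$, take a copy of $\bbH$ with a marked point $o_i$.
Going counterclockwise around $i$ in $K$, place at $o_i$ a copy of $T_e$ for each edge $e$, and an infinite sector of angle $\pi y_c$ for each outer corner $c$.
Consecutive pieces have matching sides: of length $r_f$ at a corner of a bounded face $f$, and infinite at an outer corner.
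By Eq.~\ref{eq:vertex} the pieces close up after exactly one turn.

Their union $W_i$ is a closed star-shaped set whose boundary consists of the bases of the triangles.
Two bases meet only at a corner of a bounded face $f$, where the interior angle is $\alpha_{e,f}+\alpha_{e',f}$.
This is less than $\pi$, because $f$ has at least three edges and its positive angles $\alpha_{e,f}$ sum to $\pi$.
So $W_i$ is closed, connected and locally convex, and hence convex.

{\em Step 2: the surface.}
For each edge $e=ij$, the copies of $T_e$ in $W_i$ and $W_j$ are mirror images.
Glue their bases by this congruence.
For each bounded face $f$, the cells of the vertices of $f$ are glued cyclically around one point $z_f$, with total angle $2A_f=2\pi$.
We obtain a connected oriented hyperbolic surface $\Sigma$ with no boundary and no cone points.

The surface is complete.
Indeed, the functions $\rho(o_i,\cdot)$ on the cells $W_i$ agree along the glued bases.
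They define a $1$-Lipschitz function on $\Sigma$ whose sublevel sets are finite unions of compact sets.
So closed bounded subsets of $\Sigma$ are compact.

The surface is simply connected.
Draw the graph of $K$ on $\Sigma$ by joining $o_i$ and $o_j$ through a point of their common base.
Since the cells and the bases are convex, every loop is homotopic to a closed walk in this graph.
The fundamental group of a connected plane graph is normally generated by the boundaries of its bounded faces, and the boundary of $f$ contracts to $z_f$ within the cells around $z_f$.

By the Killing-Hopf theorem, there is an orientation-preserving isometry from $\Sigma$ to $\bbH$.
We now regard the $W_i$ as convex sets tiling $\bbH$, and put $\lambda_i:=o_i$.
For each edge $ij$, the common base of $W_i$ and $W_j$ lies on the bisector of $\lambda_i$ and $\lambda_j$.

{\em Step 3: the tiling is the Voronoi diagram.}
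We use the classical argument of Delaunay's lemma.
Let $j\neq i$ and let $z$ be an interior point of $W_i$.
For $z$ outside finitely many lines, the segment from $\lambda_j$ to $z$ avoids the points $z_f$ and crosses bases transversally.
It passes through cells $W_{i_0},\ldots,W_{i_m}$ with $i_0=j$ and $i_m=i$.
On entering $W_{i_{k+1}}$ it crosses the bisector of $\lambda_{i_k}$ and $\lambda_{i_{k+1}}$, and it cannot cross this line again.
Hence $\rho(z,\lambda_{i_{k+1}})<\rho(z,\lambda_{i_k})$ for every $k$, and so $\rho(z,\lambda_i)<\rho(z,\lambda_j)$.

By continuity $W_i\subseteq\Vor(\lambda_i)$, and equality follows because both families tile $\bbH$.
The Voronoi edges are therefore the bases, and the Voronoi vertices are the points $z_f$.
Thus $\Del(\calP)=K$, with visual coordinates $(x,y)$.

{\em Step 4: uniqueness and continuity.}
Any realization with coordinates $(x,y)$ has circumradii $r$, by Lemma~\ref{lem:radii}.
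Its Voronoi cells are then congruent to the $W_i$, and they are glued as in Step~2.
So it is the image of $\calP$ by an orientation-preserving isometry.

The construction places each cell by a finite product of isometries depending continuously on $(x,y,r)$.
Hence the map $\calA(K)\to\calR(K)$ is continuous.
Conversely, among realizations of $K$, each end of a Voronoi edge is the circumcenter of a fixed face or an ideal end of a fixed bisector.
These points move continuously in the closed disk model, so the angles vary continuously.
\end{proof}

\section{The realizable complexes}\label{sec:real}

\subsection{Characterization and recognition}

Deleting edges can only make the inequalities of Eq.~\ref{eq:forest} easier to satisfy, and the outer corners absorb the lost angle. This gives a hereditary property.

\begin{Proposition}\label{prop:sub}
A contractible subcomplex $K$ of a hyperbolic Delaunay complex $K'$, with at least two vertices, is a hyperbolic Delaunay complex.
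It has a realization in which every edge keeps its angle $\theta_e$.
\end{Proposition}

\begin{proof}
Since $K$ is contractible, it is a planar complex.
Restrict the coordinates $x$ of the realization of $K'$ to the edges of $K$. Eq.~\ref{eq:forest} still holds.
An interior vertex of $K$ keeps all its edges and is interior in $K'$, so its equation holds.
At any other vertex the weights sum to at most $2$, and we assign the deficit to one of its outer corners.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{Theorem}\label{thm:char}
For a planar complex $K$, the following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is the Delaunay complex of a finite set in the hyperbolic plane.
\item[(ii)] $K$ is a subcomplex of the Delaunay complex of a finite set in the Euclidean plane.
\item[(iii)] Some probability distribution on the forests (acyclic edge sets) of $K$, positive on every forest, gives expected degree $2$ to each interior vertex and at most $2$ to each other vertex.
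\item[(iv)] There are $(x,y)$ satisfying Eq.~\ref{eq:vertex} and numbers $a_{e,f}\geq0$, for $f\in F$ and $e\in E(f)$, such that
\[
\sum_{e\in E(f)}a_{e,f}=1\quad(f\in F),\qquad x_e+\sum_{f:\,e\in E(f)}a_{e,f}<1\quad(e\in E).
\]
\end{enumerate}
These conditions can be decided in polynomial time.
\end{Theorem}

\begin{proof}
Closed hyperbolic disks are exactly the closed Euclidean disks contained in $\bbH$.
So, as observed in~\cite{BDT}, the cells of $\Del(\calP)$ correspond to the cells of $\Del_E(\calP)$ whose vertex set is cut out by an empty disk contained in $\bbH$.
In both geometries, the edges at $\lambda_i$ are ordered like the inward normals at $\lambda_i$ of their empty disks, and the vertices of a face are ordered along its circle.
Thus $\Del(\calP)$ is a subcomplex of $\Del_E(\calP)$ as a planar complex, and (i) implies (ii).

Conversely, let $K$ be a subcomplex of $\Del_E(\mathcal{Q})$.
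Choose an empty disk for each cell of $\Del_E(\mathcal{Q})$, and translate $\mathcal{Q}$ upward until all these disks lie in $\bbH$.
Then $\Del(\mathcal{Q})=\Del_E(\mathcal{Q})$, and Proposition~\ref{prop:sub} gives (i).

By Edmonds' theorem~\cite{Edmonds}, the convex hull of the indicator vectors of forests is defined by $x\geq0$ and $x(E[S])\leq|S|-1$ for $|S|\geq 2$.
Its interior is defined by the strict inequalities, and it consists of the convex combinations giving positive weight to every forest.
So (iii) says that $\calA(K)\neq\emptyset$, which is equivalent to (i).

A realization satisfies (iv) with $a_{e,f}=\alpha_{e,f}/\pi$.
Conversely, summing the inequalities of (iv) over $E(F')$ gives Eq.~\ref{eq:face}, so $\calA(K)\neq\emptyset$ by Lemma~\ref{lem:forest}.

Finally, (iv) has $O(n)$ variables and constraints, with bounded integer coefficients.
It is decided by the linear program that maximizes a common slack in its strict inequalities.
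\end{proof}

\begin{Remark}
For the flat divergence of \S\ref{sec:cauchy}, the theorem says that the combinatorial types of primal Delaunay complexes are the contractible subcomplexes of the dual ones.
The sites are allowed to move in passing from (ii) to (i).
We do not claim that a prescribed pair of complexes is realized by a single set of sites.
\end{Remark}

\subsection{Families and examples}

\begin{Corollary}\label{cor:flag}
A planar complex $K$ is a hyperbolic Delaunay complex in each of the following cases:
\begin{enumerate}
\item $K$ is {\em outerplane}, that is, it has no interior vertex;
\item $K$ is {\em flag}, that is, its bounded faces are triangles and every $3$-cycle is the boundary of a bounded face.
\end{enumerate}
\end{Corollary}

\begin{proof}
In the first case take $x_e=1/(2|E|)$, and put the remaining angle at each vertex in an outer corner.

In the second case, let $v_1,\ldots,v_m$ be the closed walk around the unbounded face, so that $m\geq2$.
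Surround $K$ by a new cycle $a_1b_1\cdots a_mb_m$.
Join $a_k$ to $v_k$, join $b_k$ to $v_k$ and $v_{k+1}$, and join a last new vertex $w$ to the whole cycle.
The result is a simple triangulation of the sphere.
The new cycle is induced and has length at least $4$, and each $a_k$ has only one old neighbor.
It follows that every $3$-cycle through a new vertex is a face.
The other $3$-cycles are faces by hypothesis, so the triangulation is $4$-connected.

Every $4$-connected planar graph is the graph of a convex polyhedron inscribed in a sphere~\cite{DS}.
Stereographic projection from $w$, followed if necessary by a reflection, gives a Euclidean Delaunay complex containing $K$.
Now apply Theorem~\ref{thm:char}.
\end{proof}

We give two examples, both modeled on Dillencourt's toughness obstructions~\cite{Dillencourt}.

First, insert a vertex into a triangle, and then a vertex into each of the three resulting triangles.
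The last three vertices are interior and pairwise nonadjacent, so $x(E)>6=n-1$.
This complex on seven vertices is not realizable.

Second, insert a vertex into a quadrilateral, and attach a triangle outside each of its four sides.
This triangulated disk on nine vertices is flag, so it is a hyperbolic Delaunay complex.
It is not a Euclidean Delaunay complex.
Indeed, the Euclidean visual angles also satisfy Eq.~\ref{eq:vertex}, but the recession cones of the Euclidean cells have total angle $2\pi$, which forces $x(E)=n-1=8$.
Here every edge meets one of the four vertices of the quadrilateral, and four edges meet two of them, so $x(E)<8$.

\section{Statistical interpretation of the visual coordinates}\label{sec:stat}

\subsection{Error probabilities of maximum likelihood classification}

Suppose that one observation $t$ is drawn from one of $n$ distinct Cauchy densities $p_{\lambda_1},\ldots,p_{\lambda_n}$, and that we choose the index maximizing $p_{\lambda_i}(t)$.
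Ties have probability zero.
Let $\eps_i$ be the probability of error when the true index is $i$.

\begin{Proposition}\label{prop:error}
The error probabilities are sums over the Delaunay edges:
\begin{equation}
\eps_i=\frac12\sum_{e\ni i}x_e.
\end{equation}
In particular, the Bayes error for the uniform prior is $x(E)/n$.
\end{Proposition}

\begin{proof}
By Eq.~\ref{eq:delta}, the points $z$ at least as close to $\lambda_i$ as to $\lambda_j$ are those with $\|z-\lambda_i\|^2/s_i\leq\|z-\lambda_j\|^2/s_j$.
For an ideal point $z=(t,0)$, this reads $p_{\lambda_i}(t)\geq p_{\lambda_j}(t)$.
So the ray from $\lambda_i$ to $t$ stays in $\Vor(\lambda_i)$ exactly when $i$ maximizes the likelihood.

The density $p_{\lambda_i}$ is the Poisson kernel of $\bbH$, that is, the law of the endpoint of a ray leaving $\lambda_i$ in a uniform direction.
Hence $1-\eps_i=\frac12\sum_{c\ \mathrm{at}\ i}y_c$, and Eq.~\ref{eq:vertex} finishes the proof.
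\end{proof}

Theorem~\ref{thm:main} now lets us solve the inverse problem. Define the polytope
\begin{equation}
Z_n:=\Big\{\eps\in[0,1]^n\ :\ \sum_{i\in A}(1-\eps_i)+\sum_{i\notin A}\eps_i\geq1\quad\mbox{for all nonempty } A\subseteq\{1,\ldots,n\}\Big\}.
\end{equation}

\begin{Theorem}\label{thm:error}
Let $n\geq3$. For one observation, the error vector of any $n$ distinct Cauchy distributions lies in $Z_n$.
Conversely, every interior point of $Z_n$ is such an error vector.
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:error}, the sum in the definition of $Z_n$ equals $\sigma(A)+x(E[A^c])$, which is at least $1$.

For the converse, work in the complete graph on $n$ vertices.
Let $\calF$ be the polytope of all $x\geq0$ with $\sigma(S)\geq1$ for every nonempty $S$, and put $\eps(x)_i:=\frac12\sum_{j\neq i} x_{ij}$.

{\em Step 1: $Z_n\subseteq\eps(\calF)$.}
A vector in $\{0,\frac12,1\}^n$ with exactly two halves is the image of a path.
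One with more halves is an average of such vectors.
Given $\eps\in[0,1]^n$, put $b_i:=2\min(\eps_i,1-\eps_i)$.
If $\sum_i b_i\geq2$, then $b$ is a convex combination of $0/1$ vectors with at least two ones.
So $\eps$ is a convex combination of the vectors just considered, and it lies in $\eps(\calF)$.

If $\eps\in Z_n$ and $\sum_i b_i<2$, then the set $A=\{i:\eps_i>\frac12\}$ must be empty, and $m:=\sum_i\eps_i<1$.
The inequalities for singletons give $\eps_i\leq m/2$.
Either $\eps=0$, or the previous case applies to $\eps/m$.
Since $0\in\calF$, we again have $\eps\in\eps(\calF)$.

{\em Step 2: uncrossing.}
Place the vertices $1,\ldots,n$ in order on a Euclidean circle.
Among the $x\in\calF$ with a given $\eps(x)$, take one minimizing the $x$-weighted sum of chord lengths.
We show by a standard exchange argument that no two chords of its support cross.

Suppose that $ac$ and $bd$ do.
Moving a little weight from these two chords to $ab$ and $cd$ preserves $\eps(x)$ and lowers the sum.
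This move must leave $\calF$, so some $S$ with $\sigma(S)=1$ meets $\{a,b,c,d\}$ in exactly $\{a,b\}$ or $\{c,d\}$.
Likewise, some $S'$ with $\sigma(S')=1$ meets it in exactly $\{a,d\}$ or $\{b,c\}$.
Then $S\cap S'\neq\emptyset$, and $ac$ or $bd$ joins $S\setminus S'$ to $S'\setminus S$.
It follows that $\sigma(S\cup S')+\sigma(S\cap S')<\sigma(S)+\sigma(S')=2$, a contradiction.

{\em Step 3: realization.}
Let $\eps$ be interior to $Z_n$, and let $x^0$ give weight $\frac12$ to the edges of the path $1,2,\ldots,n$.
For small $\eta>0$ we can write $\eps=(1-\eta)\tilde\eps+\eta\,\eps(x^0)$ with $\tilde\eps\in Z_n$.
Choose $\tilde x\in\calF$ with noncrossing support and $\eps(\tilde x)=\tilde\eps$.
Then $x:=(1-\eta)\tilde x+\eta x^0$ satisfies the strict inequalities of Eq.~\ref{eq:forest}, and its support is an outerplane complex.
Its weighted degrees are $2\eps_i\leq2$, so we can choose $y$ satisfying Eq.~\ref{eq:vertex}.
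Theorem~\ref{thm:main} and Proposition~\ref{prop:error} give the required distributions.
\end{proof}

\subsection{Legendre duality with the chi square divergences}

For an edge $e=ij$ of a realization, write $\delta_e:=D_{\chi^2}[p_{\lambda_i}:p_{\lambda_j}]$.
Let $X(K)\subset\bbR^E$ be the projection of $\calA(K)$.

\begin{Theorem}\label{thm:flat}
Let $K$ be realizable.
There is a smooth function $\Phi$ with positive definite Hessian on a neighborhood of $X(K)$ such that every realization of $K$ satisfies
\begin{equation}
\frac{\partial\Phi}{\partial x_e}(x)=-\log\delta_e\qquad(e\in E).
\end{equation}
Consequently, any two realizations of $K$ satisfy $\sum_e(x_e-x'_e)\log(\delta'_e/\delta_e)\geq0$, with equality only if $x=x'$.
\end{Theorem}

\begin{proof}
We use a potential for each triangle, which is Leibon's volume function~\cite{Leibon} up to a negative factor and an affine term, and we add a potential for each ideal end.

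Consider a hyperbolic triangle with sides $a,b,c$ and opposite angles $\beta_a,\beta_b,\beta_c$.
Define $\psi_a,\psi_b,\psi_c$ by $\beta_a=\psi_b+\psi_c$ and its cyclic permutations, and put $\tau:=\psi_a+\psi_b+\psi_c$.
These variables range over an open convex set.
The second law of cosines gives
\[
\delta_a=\cosh a-1=\frac{2\cos\tau\,\cos\psi_a}{\sin\beta_b\,\sin\beta_c}.
\]
Hence $(-\log\delta_a,-\log\delta_b,-\log\delta_c)$ is the gradient of a function of $\psi$ whose Hessian form is
\[
\tan\tau\,(u_a+u_b+u_c)^2+\sum_{\mathrm{cyclic}}\left(\tan\psi_a\,u_a^2+\cot\beta_a\,(u_b+u_c)^2\right).
\]
This form is nonsingular everywhere, since the angles and the sides are smooth functions of each other.
It is positive definite for equilateral triangles, and hence everywhere.
For an ideal end, take a primitive of $-\log(2\cot^2\psi)$ on $(0,\pi/2)$. Its second derivative is positive.

Triangulate the bounded faces of $K$ by diagonals, and assign a variable $\psi$ to each side of each edge or diagonal.
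Let $G(\psi)$ be the sum of the potentials of all triangles and of all edge sides facing the unbounded face.
Let $L$ be the surjective linear map which adds the two variables of each edge or diagonal. Define
\[
\Phi(x):=\frac1\pi\inf\left\{G(\psi)\ :\ L\psi=\pi x \mbox{ on edges},\ L\psi=0 \mbox{ on diagonals}\right\}.
\]

In a realization, let $\psi$ be the angle between the edge or diagonal and the ray from one of its endpoints to the circumcenter, or to the ideal Voronoi end, belonging to the given side.
Count it as positive when this point lies on that side.
Decomposing each triangle into isosceles triangles gives $\beta_a=\psi_b+\psi_c$.
For an ideal end, $\psi$ is the angle of parallelism of half the edge, so $2\cot^2\psi=\delta_e$.

This vector $\psi$ satisfies the constraints, and the partial derivatives of $G$ on the two sides of an edge or diagonal both equal $-\log\delta$.
So $\psi$ is the constrained minimizer, with Lagrange multipliers $-\log\delta$.
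By the implicit function theorem, $\Phi$ is smooth near $x$ and has the stated gradient.
Its Hessian is $\pi$ times a principal submatrix of $(L(\nabla^2G)^{-1}L^\top)^{-1}$, which is positive definite.
The last assertion follows by integrating the Hessian along the segment from $x'$ to $x$, which lies in $X(K)$.
\end{proof}

When $K$ has no cut vertex, each vertex has at most one outer corner, so $x$ determines $y$ and $\calR(K)$ is identified with $X(K)$.
The potential $\Phi$ then makes the relative interior of the realization space a dually flat manifold.

\section{Conclusion}\label{sec:concl}

\begin{table}[h]
\centering
\begin{tabular}{ll}
Cauchy distributions & Visual coordinates\\ \hline
Realizations of $K$ up to orientation-preserving isometry & points of the convex set $\calA(K)$\\
Passing to a contractible subcomplex & restricting $x$\\
Error under hypothesis $i$ (one observation) & $\frac12\sum_{e\ni i}x_e$\\
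Bayes error (one observation, uniform prior) & $x(E)/n$\\
Chi square divergence along a Delaunay edge $e$ & $\exp(-\partial\Phi/\partial x_e)$\\ \hline
\end{tabular}
\caption{Finite sets of Cauchy distributions in visual coordinates.}\label{tab:summary}
\end{table}

We have shown that the angles under which the sites see the boundaries of their cells are coordinates on each realization space of planar hyperbolic Voronoi diagrams, and that they obey only linear constraints (Theorem~\ref{thm:main}).
The inequalities are those of the forest polytope, so they pass to subcomplexes.
This identifies the hyperbolic Delaunay complexes with the contractible subcomplexes of the Euclidean ones, and a linear program recognizes them (Theorem~\ref{thm:char}).
On the Cauchy manifold, the same coordinates make the one-observation classification errors linear (Proposition~\ref{prop:error} and Theorem~\ref{thm:error}), and they are Legendre dual to the logarithms of the chi square divergences (Theorem~\ref{thm:flat}).
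Table~\ref{tab:summary} collects these correspondences.
We leave open the description of the pairs $(\Del(\calP),\Del_E(\calP))$ produced by a single set of sites.

\appendix

\section{A counterexample in dimension three}\label{sec:3d}

The equivalence of (i) and (ii) in Theorem~\ref{thm:char} does not extend to three dimensions.
Bing's house with two rooms~\cite{Bing} can be built from unit squares of the lattice $\mathbb{Z}^3$.
It is then a contractible two-dimensional subcomplex of the Euclidean Delaunay complex of a block of lattice points, and each of its edges lies in at least two squares.

Suppose that it were isomorphic to the Delaunay complex of a finite set in hyperbolic $3$-space.
There would be no Voronoi vertices, so the squares would be dual to pairwise disjoint complete geodesics.
Fix a point $o$ on none of them.
Let $\gamma$ be one of them farthest from $o$, and let $z$ be the point of $\gamma$ nearest to $o$.

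The Voronoi cells around $\gamma$ have dihedral angles less than $\pi$.
So the directions in which the two-dimensional Voronoi faces leave $\gamma$ positively span the normal plane at $z$.
One of these faces, $W$, therefore makes an obtuse angle with the direction from $z$ to $o$.
Since $W$ is convex, $z$ is its unique point nearest to $o$.
The edge dual to $W$ lies in a second square, so $W$ contains a second of our geodesics.
That geodesic avoids $z$, and hence is strictly farther from $o$ than $\gamma$. This is a contradiction.

\end{document}
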